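\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\optd}{\mathrm{opt}_{\mathrm{diam}}}
\newcommand{\optc}{\mathrm{opt}_{\mathrm{cen}}}
\newcommand{\U}{\mathcal U}

\title{Fully dynamic hierarchical $k$-center\\ by limiting the number of children}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt and Sohler showed how to maintain a hierarchical clustering of points from $\{1,\dots,\Delta\}^d$ under insertions and deletions. They obtain a $16$-approximation in constant dimension and, with a second, randomized data structure, an $O(d\ell)$-approximation in high dimension with deletion time about $n^{1/\ell}$. We give a short proof of both results using one tree and one rule: a point rises until a higher point nearby has room for another child. A counting argument replaces the probabilistic analysis. All the original time bounds are met, and the data structure is deterministic.
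\end{abstract}

\section{Introduction}

In the $k$-center problem we cover a point set by $k$ balls of the smallest possible common radius. In diameter $k$-clustering we split it into $k$ parts so that the largest diameter is as small as possible. The algorithms of Gonzalez~\cite{G85} and of Hochbaum and Shmoys~\cite{HS86} approximate both within a factor of $2$. Their lower bound, which is also ours, is a set of $k+1$ points that are far from each other.

A \emph{hierarchical} clustering provides nested solutions for all $k$ at once. Dasgupta and Long~\cite{DL05} constructed one that is within a factor of $8$ of the optimum for every $k$. Schmidt and Sohler~\cite{SS19} showed that in Euclidean space an approximate hierarchy can be maintained under insertions and deletions, with queries that name the cluster of a given point for a given $k$. We prove their two theorems in the following form, where $n$ is the current number of points.

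\begin{restatable}{theorem}{thmLow}\label{thm:low}
For constant $d$, a deterministic data structure maintains a pointwise $16$-approximate hierarchical $k$-center and diameter $k$-clustering of points from $\{1,\dots,\Delta\}^d$. Insertions and deletions take amortized time $O_d(\log\Delta\log n)$, and queries take time $O_d(\log\Delta+\log n)$.
\end{restatable}

In~\cite{SS19} the update times hold in expectation, and deletions cost a further factor of $\log\Delta$.

\begin{restatable}{theorem}{thmHigh}\label{thm:high}
For all integers $d,\ell\ge1$, a deterministic data structure maintains a pointwise $O(d\ell)$-approximate hierarchical $k$-center and diameter $k$-clustering of points from $\{1,\dots,\Delta\}^d$. Insertions take amortized time $O(d^2\ell\log n\log\Delta)$, deletions take amortized time $O(d^2n^{1/\ell}\log^2n\log\Delta)$, and queries take time $O(d\log n+\ell\log\Delta)$.
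\end{restatable}

In~\cite{SS19} the same update times hold in expectation, queries take time $O(d\ell\log n\log\Delta)$, and the answers are correct with probability $1-1/n$. Here they are always correct, even if updates depend on earlier answers.

The difficulty lies in Theorem~\ref{thm:high}. In constant dimension one can keep a tree of nets and reinsert the children of each deleted point. In high dimension a point may have $\Omega(n)$ children. Schmidt and Sohler therefore change the method. At each scale they use randomly shifted grids and a chain of random samples. They divide each sample into covered and uncovered points, maintain a maximal independent set of the uncovered ones, evict from it the points that become covered, and reconstruct parents at query time.

We observe that the method for constant dimension works in every dimension if a point \emph{accepts at most $b$ children per cell and level}. Deletions are then cheap by definition. A point passes a level only when all possible parents in its cells are full, so each level divides the bound on the population of a cell by $b$. With $b\approx n^{1/\ell}$, at most one point per cell is left after $\ell$ levels. This is Lemma~\ref{lem:good}, and it replaces the samples, the independent sets and the evictions. The proof uses nothing from the literature except balanced search trees.

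\paragraph{Additional related work.}
The other ingredients are known. Lemma~\ref{lem:approx} is the argument of Dasgupta and Long~\cite{DL05} with an extra factor $\ell$. Trees of nets and the promotion of orphaned points appear in navigating nets~\cite{KL04}, cover trees~\cite{BKL06} and~\cite{SS19}. Describing them by heights that only increase is also standard, see~\cite[Section~2.1]{LHG23}. The plan of thinning each scale in $\ell$ steps by a factor $n^{1/\ell}$ is due to~\cite{SS19}, where it is done by sampling. Deterministic shifts of a grid go back to Bern~\cite{B93} and Chan~\cite{C98}. Lemma~\ref{lem:grids} combines Chan's diagonal shifts with the $\ell_1$ estimate that~\cite{SS19} uses for a random shift. Limits on degrees play a similar role to ours in the kernels of Bhattacharya, Henzinger and Italiano~\cite{BHI15} for dynamic matching.

Later work on dynamic $k$-center includes net-based structures for doubling metrics~\cite{GHL19,PPP23}, whose update times are exponential in the dimension. Bateni et al.~\cite{BEF23} obtain much better ratios in high dimension from locality-sensitive hashing and random greedy independent sets. They also give a deterministic algorithm with update time linear in $k$. Their theorems concern a single clustering rather than a hierarchy. We know of no proof of the high-dimensional theorem of~\cite{SS19} other than the original one.

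\subsection{Preliminaries}\label{sec:prelim}

Let $X=\{1,\dots,\Delta\}^d$ with $\Delta\ge2$, let $P\subseteq X$ be the current set, and let $n=|P|$. Distances are Euclidean. A set is \emph{$r$-separated} if any two of its points have distance at least $r$. Logarithms have base $2$, in running times $n$ stands for $\max\{n,2\}$, and $O_d$ hides factors that depend only on $d$. Arithmetic on integers of $O(\log(dn\Delta))$ bits takes constant time. Amortized bounds refer to sequences that start from the empty set. We make three routine simplifications.

First, $\sqrt d$ is an integer. Appending coordinates equal to $1$ achieves this and at most quadruples $d$.

Second, the points are distinct. We keep them in a balanced search tree ordered by coordinates, with a counter for the number of copies. In time $O(d\log n)$ this tree locates a point, reports that it is absent, or handles an update that only changes a counter. Copies do not affect the optimal costs, and for $k>n$ they can be split off one at a time at cost zero.

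Third, the data structure knows a number $N\ge2$, with $N=O(n)$, that bounds the number of insertions it will receive. For this we work in phases. A phase that starts with $n_0$ points sets $N=2n_0+2$, inserts these points into an empty structure, and then serves $\lfloor n_0/2\rfloor+1$ updates. Throughout the phase $n\le N\le4(n+2)$. The preceding phase had at least $n_0/3$ updates, so rebuilding adds the cost of $O(1)$ insertions to the amortized cost of each update.

\subsection{The Hierarchical Clustering Problems}

A \emph{hierarchical clustering} of $P$ is a sequence of partitions $\mathcal C_1,\dots,\mathcal C_n$, where $\mathcal C_1=\{P\}$ and $\mathcal C_{k+1}$ arises by splitting one cluster of $\mathcal C_k$ in two. Each cluster of $\mathcal C_k$ has one of its points as its \emph{representative}. The query \textsc{Cluster}$(p,k)$ returns the representative of the cluster of $p$ in $\mathcal C_k$. Let $\optd^k$ be the smallest possible maximum diameter in a partition of $P$ into $k$ parts. The hierarchy is \emph{pointwise $\gamma$-approximate} for diameter $k$-clustering if, for every $k$, all clusters of $\mathcal C_k$ have diameter at most $\gamma\cdot\optd^k$.

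\paragraph{The $k$-center objective.}
Let $\optc^k$ be the smallest radius for which $k$ balls cover $P$. The hierarchy is pointwise $\gamma$-approximate for $k$-center if, for every $k$, each point is within distance $\gamma\cdot\optc^k$ of its representative in $\mathcal C_k$. Our bounds hold whether or not the optimal centers must belong to $P$.

\section{Pointwise approximate clusterings from trees}\label{sec:trees}

We begin with the object to be maintained. Fix integers $\ell,M\ge1$ and put $T=\ell M$. There will be $M$ distance scales with $\ell$ levels each. Every point $p$ has a \emph{height} $h(p)\in\{0,\dots,T\}$, and we write $P_t=\{p\in P: h(p)\ge t\}$.

\begin{definition}\label{def:good}
A rooted tree with vertex set $P$ is \emph{$\alpha$-good} if
\begin{itemize}
\item[(a)] $P_{i\ell}$ is $2^i$-separated for $0\le i\le M$, and
\item[(b)] whenever $q$ is the parent of $p$, we have $h(q)>h(p)$ and $\|p-q\|\le\alpha\,2^{\lfloor h(p)/\ell\rfloor+1}$.
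\end{itemize}
\end{definition}

Number the points $p_1,\dots,p_n$ by decreasing height, breaking ties by insertion time. By (b), the root is $p_1$. Remove the edges from $p_2,\dots,p_k$ to their parents and let $\mathcal C_k$ be the set of components. Each further removal splits one component, so this is a hierarchical clustering. The representative of $p$ in $\mathcal C_k$ is the first point of $\{p_1,\dots,p_k\}$ on the path from $p$ to the root.

\begin{lemma}\label{lem:approx}
The hierarchy of an $\alpha$-good tree is pointwise $8\alpha\ell$-approximate for both objectives.
\end{lemma}

\begin{proof}
For $k=n$ the cost is zero. Let $k<n$ and $i=\lfloor h(p_{k+1})/\ell\rfloor$. The points $p_1,\dots,p_{k+1}$ lie in $P_{i\ell}$, and any $k$-clustering puts two of them together. By (a), $\optd^k\ge2^i$ and $\optc^k\ge2^{i-1}$.

On the path from a point to its representative, all points except the last lie outside $\{p_1,\dots,p_k\}$. Their heights are therefore smaller than $(i+1)\ell$. By (b) these heights are distinct, and the path has length at most
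\[
\ell\sum_{j=0}^{i}\alpha\,2^{j+1}<4\alpha\ell\,2^i\le8\alpha\ell\cdot\optc^k .
\]
Hence every cluster has diameter at most $8\alpha\ell\,2^i\le8\alpha\ell\cdot\optd^k$.
\end{proof}

\section{A Data Structure for Points in Any Dimension}\label{sec:ds}

Geometry enters only through families $\U_1,\dots,\U_M$ of subsets of $\mathbb R^d$, called \emph{cells}. They will be balls in Section~\ref{sec:low} and cubes in Section~\ref{sec:high}. We require the following for some $\alpha$, some positive integers $g$ and $b$, and all $1\le i\le M$.
\begin{itemize}
\item[(C1)] Any two points of $X$ at distance at most $2^i$ share a cell of $\U_i$. Some cell of $\U_M$ contains $X$.
\item[(C2)] The cells of $\U_i$ have diameter at most $\alpha2^i$, and each point lies in at most $g$ of them.
\item[(C3)] At all times, a $2^{i-1}$-separated subset of $P$ has at most $b^\ell$ points in any cell of $\U_i$.
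\end{itemize}

\paragraph{General structure.}
A \emph{bucket} of level $t\in\{1,\dots,T\}$ is a pair $(t,C)$ with $C\in\U_{\lceil t/\ell\rceil}$. Every point of $P_t\cap C$ owns $b$ \emph{slots} in this bucket. Such a slot is either free or holds one point of $C$ of height $t-1$. The parent of that point is the owner of the slot. A point without a parent looks for one as follows.

\begin{quote}
\textsc{Attach}$(p)$: While $h(p)<T$, repeat the following round. If some bucket $(h(p)+1,C)$ with $p\in C$ has a free slot, put $p$ into one such slot and stop. Otherwise increase $h(p)$ by one. The slots that $p$ acquires in this way are free.
\end{quote}

\paragraph{Insertions.} Give the new point height $0$ and call \textsc{Attach} on it.

\paragraph{Deletions.} Remove the point together with the slots it owns, and free the slot it occupies, if any. Then call \textsc{Attach} on each of its former children, in any order. They start from their current heights and keep their own children.

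\begin{lemma}\label{lem:good}
After every update with $P\neq\emptyset$, the parent pointers form an $\alpha$-good tree.
\end{lemma}

\begin{proof}
We show by induction on $i$ that $P_{i\ell}$ is $2^i$-separated at all times, including during updates. For $i=0$ this holds because coordinates are integers. Let $i\ge1$ and $C\in\U_i$. We claim that at all times
\begin{equation}\label{eq:count}
|P_t\cap C|\le b^{\,i\ell-t}\qquad\text{for }(i-1)\ell\le t\le i\ell .
\end{equation}
For $t=(i-1)\ell$ this follows from (C3) and the induction hypothesis. Suppose that it holds for $t-1$. The set $P_t\cap C$ is initially empty, and it grows only when \textsc{Attach} raises some $p\in C$ to height $t$. Let $m$ be its size just before such a step. All $bm$ slots of the bucket $(t,C)$ are then occupied, by distinct points of $P_{t-1}\cap C$ other than $p$. Thus
\[
bm<|P_{t-1}\cap C|\le b^{\,i\ell-t+1},
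\]
and so $m+1\le b^{\,i\ell-t}$. This proves~\eqref{eq:count}.

Taking $t=i\ell$, we see that no cell of $\U_i$ contains two points of $P_{i\ell}$. By (C1), $P_{i\ell}$ is $2^i$-separated, which completes the induction and proves (a). For $i=M$ we also get $|P_T|\le1$.

After an update, every point $p$ of height less than $T$ occupies a slot of level $h(p)+1$. Its parent is higher than $p$ and shares with it a cell of $\U_{\lfloor h(p)/\ell\rfloor+1}$, so (C2) gives (b). Every chain of parents ends at the only point of $P_T$, so the pointers form a tree.
\end{proof}

\paragraph{Running times.}
Free slots are not stored individually. Each bucket has a doubly linked list of the owners that have a free slot in it. For each of the at most $gT$ buckets whose cell contains it, a point stores a pointer to this list, its position in the list, and a doubly linked list and a count of its children in that bucket. It also stores its parent and its own position among the parent's children. Given the bucket, we can then find, fill or free a slot, or add or remove an owner, in constant time. A balanced search tree with subtree sizes holds the order $p_1,\dots,p_n$, with height and insertion number as the key.

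When a point is inserted, we look up its buckets on all levels in dictionaries, creating the missing ones. Buckets are kept until the phase ends. Let $\tau\ge g+d\log N$ be a bound on the time for these lookups on one level.

\begin{lemma}\label{lem:time}
Insertions take amortized time $O(T\tau)$, deletions take amortized time $O(T\tau+bg^2T)$, and queries take time $O(d\log N+T)$.
\end{lemma}

\begin{proof}
A round of \textsc{Attach} that raises a point inspects at most $g$ buckets and changes one key, in time $O(g+\log N)=O(\tau)$. Heights never decrease, so a point takes part in at most $T$ such rounds during its life. We charge them to its insertion, along with its lookups. Each call of \textsc{Attach} has at most one other round, which costs $O(g)$. An insertion makes one call. A deletion removes the point from all lists and search trees in time $O(T\tau)$, and makes one call for each of its at most $bgT$ children.

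For \textsc{Cluster}$(p,k)$ we locate $p$ and select $p_k$ in time $O(d\log N)$. We then follow at most $T$ parent pointers, and stop at the first point whose key does not come after that of $p_k$.
\end{proof}

Since both update bounds contain the term $T\tau$, they also cover the rebuilding from Section~\ref{sec:prelim}.

\section{In Low Dimension}\label{sec:low}

Here one level per scale suffices, and the algorithm is essentially the low-dimensional one of~\cite{SS19}.

\thmLow*

\begin{proof}
Let $\ell=1$ and $M=\lceil\log(\sqrt d\,\Delta)\rceil$. Let $\U_i$ consist of the closed balls of radius $2^i$ centered at the points of the lattice $(2^i/\sqrt d)\,\mathbb Z^d$.

The midpoint of any two points is within distance $2^{i-1}$ of a lattice point. If the two points have distance at most $2^i$, the ball around this lattice point contains both. The ball of $\U_M$ around the origin contains $X$, so (C1) holds. Condition (C2) holds with $\alpha=2$ and $g=(2\sqrt d+1)^d$, because each coordinate of the center of a ball containing a given point has at most $2\sqrt d+1$ possible values. For (C3), take a $2^{i-1}$-separated set in a cell. The open balls of radius $2^{i-2}$ around its points are disjoint and lie in a ball of radius $5\cdot2^{i-2}$. Comparing volumes shows that $b=5^d$ suffices.

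The at most $gN$ buckets of a level are kept in a balanced search tree ordered by centers. Thus $\tau=O_d(\log n)$ and $T=O_d(\log\Delta)$, and Lemmas~\ref{lem:approx}, \ref{lem:good} and~\ref{lem:time} give the theorem.
\end{proof}

\section{In High Dimension}\label{sec:high}

We now need cells that overlap less. Fix $i$ and put $s=2^i/\sqrt d$. For $0\le j<2d$, let $G_{i,j}$ be the grid whose cubes are the products of $d$ intervals of the form $[zs,(z+2d)s)$, with integers $z\equiv j\pmod{2d}$.

\begin{lemma}\label{lem:grids}
If $\|x-y\|\le2^i$, then $x$ and $y$ share a cube in at least one of the $2d$ grids $G_{i,j}$.
\end{lemma}

\begin{proof}
If $G_{i,j}$ separates $x$ from $y$, there are a coordinate $a$ and an integer $z\equiv j\pmod{2d}$ with $\min\{x_a,y_a\}<zs\le\max\{x_a,y_a\}$. For each $a$, fewer than $|x_a-y_a|/s+1$ integers $z$ satisfy these inequalities, and $z$ determines $j$. The number of separating grids is therefore strictly less than
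\[
\frac{\|x-y\|_1}{s}+d\le\frac{\sqrt d\cdot2^i}{s}+d=2d.\qedhere
\]
\end{proof}

\thmHigh*

\begin{proof}
Let $b$ be the smallest power of two with $b^\ell\ge N$, so that $b=O(n^{1/\ell})$. If $\ell>\lceil\log N\rceil$, then $b=2$, and we use $\lceil\log N\rceil$ in place of $\ell$ during this phase. This preserves $b^\ell\ge N$ and only improves the bounds below. So we may assume that $\ell=O(\log n)$.

Let $M=\lceil\log\Delta\rceil$ and let $\U_i$ consist of the cubes of $G_{i,0},\dots,G_{i,2d-1}$. The cube $[0,2\sqrt d\,2^M)^d$ of $G_{M,0}$ contains $X$, which together with Lemma~\ref{lem:grids} gives (C1). The cubes of $\U_i$ have side length $2\sqrt d\,2^i$, so (C2) holds with $\alpha=g=2d$. Condition (C3) holds because $|P|\le N\le b^\ell$. By Lemmas~\ref{lem:approx} and~\ref{lem:good}, the hierarchy is pointwise $16d\ell$-approximate.

The cube of $G_{i,j}$ containing $x$ is identified by the $d$ integers $\lfloor(\sqrt d\,x_a-j2^i)/(2d\cdot2^i)\rfloor$. For each level and each of its $2d$ grids, we keep the at most $N$ buckets in a balanced search tree ordered by these identifiers. One lookup takes time $O(d\log N)$, so $\tau=O(d^2\log n)$. Since $T=O(\ell\log\Delta)$, Lemma~\ref{lem:time} gives the stated insertion and query times. It bounds the deletion time by
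\[
O\big(d^2\ell\,(\log n+b)\log\Delta\big)=O\big(d^2\,b\log^2n\log\Delta\big),
\]
which is the stated bound by the choice of $b$.
\end{proof}

\end{document}
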